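\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\Ric}{Ric}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimization With Nonlocal Calculus on Curved Spaces:\\ Ricci Curvature and Near-Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlocal gradients are averages of difference quotients, and sampling them gives a descent method that uses only function values. Nagaraj proved that this method converges for convex objectives on Euclidean space and left curved parameter spaces as an open problem. We treat non-differentiable, geodesically convex, $M$-Lipschitz objectives on a $D$-dimensional Riemannian manifold. On a ball of radius $B$, the error after $K$ steps is $O(BM\sqrt{D\zeta/K})$ plus an explicit term proportional to the width of the kernel. The factor $\zeta$ depends on a lower bound for the \emph{Ricci} curvature, and it can be polynomially smaller than the sectional curvature factor in earlier Riemannian rates. The rate is nearly optimal: on high-dimensional hyperbolic space, every randomized algorithm needs $\Omega(D\zeta/(\epsilon^2\log(1/\epsilon)))$ exact function values to reach error $\epsilon BM$. The same construction shows that $\Omega(\zeta/\epsilon^2)$ exact subgradients are needed, as conjectured by Criscitiello and Boumal.
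\end{abstract}

\section{Introduction}\label{sec:intro}
A nonlocal operator describes a function near a point through its values at neighboring points, weighted by an interaction kernel. The nonlocal gradient is an average of difference quotients, so it is defined at kinks. When the kernel is a probability density, a single random quotient estimates it without bias. This gives a stochastic gradient descent (SGD) that never differentiates the objective.

Nagaraj \cite[Theorem 2.9]{nagaraj} analyzed this method for convex $u$ on $\R^D$. If the search directions have norm at most $M$ and their conditional means are $\epsilon$-subgradients, then the average $\bar x$ of $K$ iterates satisfies
\begin{equation}\label{eq:source}
\E[u(\bar x)]-\min_{\|x\|\le B}u(x)\le \frac{BM}{\sqrt K}+\epsilon .
\end{equation}
The nonlocal gradient carries a normalizing factor $D$. For an $M$-Lipschitz objective, the first term of (\ref{eq:source}) therefore becomes $DBM/\sqrt K$. The second term is not quantified in terms of the kernel. The extension to parameter spaces with nonzero curvature is posed in \cite{nagaraj} as an open problem.

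Negative curvature makes geodesics spread apart, so a step in a wrong direction costs more than it does in flat space. We determine this cost for nonlocal SGD, and we show that in the worst case no other method avoids it.

\subsection{Contributions}
Suppose that $\Ric\ge-(D-1)\kappa$, and put
\begin{equation}\label{eq:zeta}
\zeta=1+B\sqrt\kappa,\qquad \sigma=1+B\sup|\sec|^{1/2},
\end{equation}
where $\sec$ denotes sectional curvature. Our results are the following.
\begin{itemize}
\item Nonlocal SGD has expected error at most $CBM\sqrt{D\zeta/K}+6\sigma M\delta_\rho$, where $\delta_\rho$ is the first moment of the kernel (Theorem \ref{thm:main}). This holds on Hadamard manifolds, and on sufficiently small balls when there is positive curvature. The sectional factor $\sigma$ can be of order $\sqrt D\,\zeta$, but it affects only the choice of kernel. Thus $O(D\zeta/\epsilon^2)$ function values suffice for error $\epsilon BM$.
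\item On hyperbolic space of high dimension, no randomized algorithm improves on this count by more than a factor $O(\log(1/\epsilon))$, even when the values are exact (Theorem \ref{thm:lower}(a)).
\item With exact subgradients, $\Omega(\zeta/\epsilon^2)$ queries are needed there (Theorem \ref{thm:lower}(b)). This matches Riemannian subgradient descent up to a constant factor.
\end{itemize}

\subsection{Prior Work}
The nonlocal gradient used in \cite{nagaraj} is that of Mengesha and Spector \cite{menspec}. A later analysis as a biased gradient method appears in \cite{brownne}. In flat space, the link between random difference quotients and smoothing goes back to \cite{ny,fkm}. The rate $BM\sqrt{D/K}$ was obtained up to a logarithm in \cite{duchi} and without it by Shamir \cite{shamir}. We borrow his symmetric quotient and his use of concentration on the sphere, and in flat space our upper bound reduces to his. Euclidean lower bounds for exact values are due to Kerger \cite{kerger} for deterministic algorithms and to Zhang, Zhang, Qi and Lin \cite{zzql} for randomized ones. Lemma \ref{lem:game} follows the posterior mean approach of \cite{zzql}. We claim no novelty for it, but we prove the form that we need.

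On manifolds, Zhang and Sra \cite{zs} proved the rate $O(BM\sqrt{\sigma/K})$ for subgradient descent. Methods based on function values were studied in \cite{lbm} for smooth objectives, and in \cite{wang} for bandit problems on Hadamard manifolds with symmetry. The convex guarantees in these papers depend on a sectional curvature bound. Ricci bounds are customary for diffusions on manifolds (see for instance \cite{czs}), and our upper bound rests on the resemblance between nonlocal SGD and a diffusion.

Hamilton and Moitra \cite{hm} and Criscitiello and Boumal \cite{cb22} showed that negative curvature makes optimization harder. The idea of concealing the minimizer by perturbations that preserve convexity appears in \cite{cb22}. For Lipschitz convex functions on hyperbolic space, the best general lower bound we know of is that of \cite{cb23}. Up to logarithms it is $\zeta+1/(\zeta\epsilon)^2$, for deterministic first order algorithms. That paper proves the bound $\zeta/\epsilon^2$ for a restricted class of algorithms and conjectures it in general.

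\subsection{Notation and Review}\label{sec:notation}
Throughout, $\cM$ is a complete Riemannian manifold of dimension $D\ge2$, with distance $d$, exponential map $\exp_x$ and local inverse $\log_x$. We fix $o\in\cM$, $B>0$ and $\kappa\ge0$, and we assume
\begin{equation}\label{eq:geom}
\Ric\ge-(D-1)\kappa,\qquad \sec\le(3B)^{-2},\qquad \text{injectivity radius}\ge5B .
\end{equation}
The last two conditions hold for every $B$ on a Hadamard manifold, that is, when $\cM$ is simply connected and $\sec\le0$. We write $\cB$ for the closed ball of radius $B$ about $o$, and $\Omega$ for the open ball of radius $2B$. The map $\Pi:\Omega\to\cB$ fixes $\cB$ and moves every other point radially to $\partial\cB$. \emph{Convex} means convex along geodesics.

A Ricci curvature is a sum of $D-1$ sectional curvatures, so (\ref{eq:geom}) gives $|\sec|\le D(\kappa+B^{-2})$. Hence
\begin{equation}\label{eq:ell}
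\sigma\le2\sqrt D\,\zeta=\frac B\ell,\qquad\text{where }\ \ell:=\frac{B}{2\sqrt D\,\zeta}.
\end{equation}
The letters $c,C$ denote positive absolute constants, which may change from line to line. By $\theta$ we mean a uniformly distributed unit tangent vector.

\subsection{Nonlocal Operators}
Let $\rho$ be a radial probability density on $\R^D$ supported in $\{\|h\|\le\ell\}$, and let $\delta_\rho=\int\|h\|\rho(h)\,dh$. Since $\rho$ is radial, it defines a density on every tangent space. For Lipschitz $u:\Omega\to\R$ and $x\in\cB$ we set
\begin{equation}\label{eq:nlgrad}
\nabla_\rho u(x)=D\int_{T_x\cM}\frac{u(\exp_xh)-u(x)}{\|h\|}\,\frac h{\|h\|}\,\rho(h)\,dh .
\end{equation}
For $\cM=\R^D$ this is the operator of \cite{menspec,nagaraj}.

\subsection{Paper Organization}
Section \ref{sec:first} develops nonlocal SGD on manifolds, and section \ref{sec:app} gives an example. Section \ref{sec:lower} contains the lower bounds, and section \ref{sec:conc} lists what remains open. All proofs are in the appendix, section \ref{sec:appendix}.

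\section{$1^{\text{st}}$ Order Nonlocal Theory and Methods on Manifolds}\label{sec:first}
We first show that the nonlocal gradient is an approximate subgradient. The error is explicit and uniform, and $u$ need not be differentiable.

\begin{lemma}\label{lem:subgrad}
Let $u:\Omega\to\R$ be convex and $M$-Lipschitz. For all $x,x^*\in\cB$,
\[
u(x^*)-u(x)\ge\ip{\nabla_\rho u(x)}{\log_xx^*}-6\sigma M\delta_\rho .
\]
\end{lemma}

\subsection{An Averaged Taylor's Theorem}
The cost of a step $h$ from $x$ is the Taylor remainder of the squared distance to the target $x^*$:
\[
R(h)=\tfrac12d(\exp_xh,x^*)^2-\tfrac12d(x,x^*)^2+\ip{\log_xx^*}{h}.
\]
In the worst direction, $R(h)$ can be of order $\sigma\|h\|^2$. In a random direction it is governed by the Ricci curvature.

\begin{proposition}\label{prop:taylor}
Let $x,x^*\in\cB$. For $0\le t\le\ell$, the remainder $R(t\theta)$ is nonnegative and nondecreasing in $t$, and
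\[
\big(\E[R(t\theta)^2]\big)^{1/2}\le20\,\zeta t^2 .
\]
\end{proposition}
We need the second moment because the length of a nonlocal step depends on its direction.

\subsection{Nonlocal Stochastic Gradient Descent}
Algorithm \ref{alg} samples the symmetrized integrand of (\ref{eq:nlgrad}) and caps each step at length $\ell$. Its output is the running geodesic average used in \cite{zs}.

\begin{algorithm}[ht]
\caption{Nonlocal SGD on a manifold}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Inputs:} kernel $\rho$, step size $\alpha>0$, integer $K\ge1$
\State \textbf{Initialize:} $x^1\gets o$, $\bar x\gets o$
\For{$k=1,\ldots,K$}
\State $\bar x\gets\exp_{\bar x}\big(k^{-1}\log_{\bar x}x^k\big)$
\State Draw $h\in T_{x^k}\cM$ with density $\rho$
\State $g^k\gets D\,\dfrac{u(\exp_{x^k}h)-u(\exp_{x^k}(-h))}{2\|h\|}\,\dfrac h{\|h\|}$
\State $v^k\gets-\alpha g^k/\max\{1,\alpha\|g^k\|/\ell\}$
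\State $x^{k+1}\gets\Pi(\exp_{x^k}v^k)$
\EndFor
\State Output $\bar x$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Assume (\ref{eq:geom}). Let $u:\Omega\to\R$ be convex and $M$-Lipschitz, and let $x^*\in\arg\min_{\cB}u$. With $\alpha=B/(M\sqrt{D\zeta K})$, Algorithm \ref{alg} satisfies
\[
\E[u(\bar x)]-u(x^*)\le C\,BM\sqrt{\frac{D\zeta}K}+6\sigma M\delta_\rho .
\]
In particular, if $0<\epsilon\le1$ and $\delta_\rho\le\epsilon B/(12\sigma)$, then $CD\zeta/\epsilon^2$ function values give expected error at most $\epsilon BM$.
\end{theorem}
By (\ref{eq:ell}), any kernel with $\delta_\rho\le\epsilon\ell/12$ qualifies. The method can therefore be tuned without knowing $\sigma$.

\section{Stylized Application: Positive Definite Matrices}\label{sec:app}
Consider the positive definite $n\times n$ matrices, $n\ge2$, with the metric $\ip XY_A=\operatorname{tr}(A^{-1}XA^{-1}Y)$. They form a Hadamard manifold of dimension $D=n(n+1)/2$. Its smallest sectional curvature is $-1/2$, while $\Ric\ge-n/4$. We may therefore take $\kappa=1/(2n)$.

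Suppose that a convex $M$-Lipschitz objective has a minimizer with spectrum in $[e^{-L},e^L]$, where $L\ge1$. With $o=I$ we can take $B=L\sqrt n$. Then $\zeta\le1+L$, whereas $\sigma$ is of order $L\sqrt n$. Theorem \ref{thm:main} reaches error $\epsilon BM$ with $O(n^2L/\epsilon^2)$ values. The bound of \cite{zs}, charged $D$ values per subgradient, gives $O(n^{5/2}L/\epsilon^2)$.

\section{Lower Bounds on Hyperbolic Space}\label{sec:lower}
We construct a hard objective out of about $\zeta$ independent Euclidean problems, placed at geometrically decreasing scales. An algorithm has to solve them one after another.

\subsection{A Family of Convex Functions}
Put $n=D-1$. We use the upper half-space $\mathbb H=\{(z,t):z\in\R^n,\ t>0\}$ with metric $(\|dz\|^2+dt^2)/t^2$ and base point $o=(0,1)$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Given $\eta\le1/2$, let $p:[0,\infty)\to\R^n$ be a $C^2$ curve with
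\begin{equation}\label{eq:curve}
\|p(s)\|\le1,\qquad\|p'(s)\|\le\eta,\qquad s\|p''(s)\|\le\eta .
\end{equation}
The function $s\mapsto s-\|z-p(s)\|$ increases at rate at least $1/2$, so it has a unique zero $r(z)\ge0$. The sublevel sets of $r$ are nested balls whose centers drift along $p$.

Let $N\ge10$ and $0<s_*\le1$. Let $G$ be a maximum of finitely many affine functions on $\R^n$, each with gradient of norm at most $N/2$. Define $S(z)=\max\{s_*,r(z),G(z)\}$ and, writing $S=S(z)$,
\begin{equation}\label{eq:F}
F(z,t)=\beta\log t+N\arsinh\frac{\sqrt{1+S^2/t^2}}N+\gamma\,\chi\Big(\frac St\Big)\frac{\|z-p(S)\|^2}{t^2}.
\end{equation}
We call the constant $s_*$, the function $r$ and the affine functions the \emph{pieces} of $S$.

\begin{proposition}\label{prop:lift}
There are absolute constants $\beta,\gamma,\eta>0$ such that every function (\ref{eq:F}) is convex and $2N$-Lipschitz on $\mathbb H$, and satisfies $F(z,t)\ge\beta\log S(z)$. If $S$ attains the value $s_*$, then $\min F\le\beta\log s_*+2$, and $F$ has a minimizer within distance $\log(1/s_*)+C$ of $o$.
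\end{proposition}
The value $F(z,t)$ depends on the curve $p$ only through its restriction to $[S(z),\infty)$. Its finer scales stay hidden until a point with smaller $S$ is found.

\subsection{The Cost of One Scale}
Let $v_1,\ldots,v_J$ be independent $\mathcal N(0,I_n/n)$ vectors, with $2\le J\le n$. A player adaptively chooses queries $x\in\R^n$. In the \emph{value game} the answer is $\min_i\ip{v_i}x$. In the \emph{vector game} the player also receives the smallest minimizing index $i$ and the vector $v_i$.

\begin{lemma}\label{lem:game}
Let $\Gamma=\log J$ in the value game and $\Gamma=n$ in the vector game, and let $a>0$. The probability that one of the first $T$ queries satisfies $\|x\|\le1$ and $\ip{\sum_iv_i}x\ge a\sqrt J$ is at most
\[
\frac{CT\Gamma}{a^2Jn}+Te^{-a^2n/8}.
\]
\end{lemma}

\subsection{Near-Optimality of Nonlocal SGD}
The algorithms below may be randomized and adaptive, may query any point, and may use unlimited computation.

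\begin{theorem}\label{thm:lower}
Let $\cM$ be the hyperbolic space of dimension $D$ and curvature $-\kappa$. Assume
\[
B\sqrt\kappa\ge C,\qquad0<\epsilon\le c,\qquad D\ge C\epsilon^{-2}\log(D\zeta).
\]
Suppose that an algorithm makes at most $K$ queries. Suppose also that, for every convex $M$-Lipschitz $u:\cM\to\R$ with a global minimizer in $\cB$, its output $\hat x$ satisfies $u(\hat x)-\min u\le\epsilon BM$ with probability at least $1/2$.
\begin{itemize}
\item[(a)] If a query returns the exact value of $u$, then $K\ge\dfrac{c\,D\zeta}{\epsilon^2\log(1/\epsilon)}$.
\item[(b)] If a query returns the exact value and a subgradient, and the guarantee holds for every selection of subgradients, then $K\ge c\,\zeta/\epsilon^2$.
\end{itemize}
\end{theorem}
Part (a) matches Theorem \ref{thm:main} up to the factor $\log(1/\epsilon)$. Since $\sigma=\zeta$ on hyperbolic space, part (b) matches the upper bound of \cite{zs}.

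\section{Concluding Remarks}\label{sec:conc}
In the range of Theorem \ref{thm:lower}, nonlocal SGD has the optimal dependence on the dimension and on the Ricci bound. A factor $\log(1/\epsilon)$ remains between our upper and lower bounds for function values. We have not determined the complexity when $D$ is much smaller than $\epsilon^{-2}$. The lower bound concerns hyperbolic space, and it leaves open whether the count in section \ref{sec:app} is optimal for positive definite matrices. We also do not know whether the last two conditions in (\ref{eq:geom}) can be removed.

\section{Appendix}\label{sec:appendix}
\subsection{Comparison Geometry and Concentration: More Background}
We use the following classical consequences of (\ref{eq:geom}); see \cite{chavel,petersen}. Balls of radius at most $2B$ are strongly convex. Fix $x,x^*\in\cB$, and put $P=\frac12d(\cdot,x^*)^2$ and $X=\nabla P(x)=-\log_xx^*$. Points of $\Omega$ lie within $3B$ of $x^*$, so $P$ is smooth on $\Omega$. The Hessian and Laplacian comparison theorems, with $s\coth s\le1+s$, give
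\begin{equation}\label{eq:hess}
0\preceq\nabla^2P\preceq3\sigma I,\qquad\Delta P\le3D\zeta\qquad\text{on }\Omega .
\end{equation}
Let $t=\|h\|\le\ell$ and $y=\exp_xh$. Let $A_h$ be the differential of $\exp_x$ at $h$, and let $\omega(h)$ be its Jacobian determinant. The theorems of G\"unther and Bishop state that
\[
\Big(\frac{\sin(t/3B)}{t/3B}\Big)^{D-1}\le\omega(h)\le\Big(\frac{\sinh(\sqrt\kappa t)}{\sqrt\kappa t}\Big)^{D-1}.
\]
The left side is at least $1-Dt^2/(54B^2)$, and the right side is at most $e^{D\kappa t^2/6}$. Both $D/B^2$ and $D\kappa$ are at most $1/(4\ell^2)$, so
\begin{equation}\label{eq:jac}
|\omega(h)-1|\le\frac{t^2}{2\ell^2}\le\frac12 .
\end{equation}
Let $T_h$ be parallel transport from $x$ to $y$. Since $|\sec|\le(\sigma/B)^2$, the Jacobi equation gives $\|A_h-T_h\|\le\sinh(s)/s-1\le s$, where $s=\sigma t/B\le1$. By (\ref{eq:hess}) we also have $\|\nabla P(y)-T_hX\|\le3\sigma t$. As $\|X\|\le2B$ and $\|\nabla P(y)\|\le3B$, it follows that
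\begin{equation}\label{eq:transport}
\|A_hX-\nabla P(y)\|\le5\sigma t,\qquad\|A_h^*\nabla P(y)-X\|\le6\sigma t .
\end{equation}

If $f$ is $L$-Lipschitz on the unit sphere of $\R^D$, then (see \cite{ledoux})
\begin{equation}\label{eq:sphere}
\operatorname{Var}f(\theta)\le\frac{L^2}{D-1},\qquad\PP\big(|f(\theta)-\E f(\theta)|>\lambda L/\sqrt D\big)\le2e^{-c\lambda^2}.
\end{equation}

Call a law \emph{restricted Gaussian} if it is a standard Gaussian on an affine subspace, conditioned on a convex subset of positive measure. Point masses are included. By the Brascamp--Lieb inequality \cite{bl}, every exponential tilt of such a law has covariance at most $I$. A restricted Gaussian vector $v$ with mean $\mu$ therefore satisfies
\begin{equation}\label{eq:subg}
\E e^{\ip\lambda{v-\mu}}\le e^{\|\lambda\|^2/2}\qquad\text{for all vectors }\lambda .
\end{equation}
Marginals of log-concave functions are log-concave (Pr\'ekopa's theorem; see \cite{bl}). If $f$ is a log-concave density on $\R$ with distribution function $H$, then $f\circ H^{-1}$ is concave on $(0,1)$ \cite{bobkov}. Consequently
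\begin{equation}\label{eq:logconc}
f(y)\ge(\sup f)\min\{H(y),1-H(y)\}.
\end{equation}

\subsection{Proof of Lemma \ref{lem:subgrad}}
\begin{proof}
Let $f=u\circ\exp_x$, and let $U$ be uniform in the unit ball of $T_x\cM$. The divergence theorem for Lipschitz functions gives $(D/t)\E[f(t\theta)\theta]=\E\nabla f(tU)$. Now let $t$ be independent of $U$ and distributed as the norm of a sample from $\rho$. With $h=tU$ and $y=\exp_xh$, we obtain from (\ref{eq:transport})
\[
\ip{\nabla_\rho u(x)}X=\E\ip{\nabla u(y)}{A_hX}\ge\E\ip{\nabla u(y)}{\nabla P(y)}-5\sigma M\delta_\rho .
\]
Here $u$ is almost surely differentiable at $y$. By convexity,
\[
\ip{\nabla u(y)}{\nabla P(y)}\ge u(y)-u(x^*)\ge u(x)-u(x^*)-M\|h\| .
\]
Since $\sigma\ge1$, the lemma follows.
\end{proof}

\subsection{Proof of Proposition \ref{prop:taylor}}
\begin{proof}
By (\ref{eq:hess}), the function $t\mapsto R(t\theta)$ is convex. It vanishes to first order at $0$, which proves the first two assertions. Write $R'=\partial_tR(t\theta)\ge0$.

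The radial derivative of $P$ at $\exp_x(t\theta)$ is $R'+\ip X\theta$. The divergence theorem on the geodesic ball of radius $t$, with (\ref{eq:hess}) and (\ref{eq:jac}), gives
\[
\E\big[(R'+\ip X\theta)\,\omega(t\theta)\big]=t^{1-D}\int_0^ts^{D-1}\,\E\big[\Delta P(\exp_xs\theta)\,\omega(s\theta)\big]ds\le5\zeta t .
\]
Since $\E\ip X\theta=0$ and $\E|\ip X\theta|\le2B/\sqrt D$, we have
\[
\big|\E[\ip X\theta\,\omega(t\theta)]\big|\le\frac{2B}{\sqrt D}\,\frac{t^2}{2\ell^2}\le2\zeta t .
\]
As $R'\ge0$ and $\omega\ge1/2$, we get $\E R'\le14\zeta t$. Hence $\E R(t\theta)\le7\zeta t^2$.

Next, $\nabla R(h)=A_h^*\nabla P(\exp_xh)-X$. By (\ref{eq:transport}), the function $\theta\mapsto R(t\theta)$ is $6\sigma t^2$-Lipschitz. By (\ref{eq:sphere}) and (\ref{eq:ell}), its variance is at most $36\sigma^2t^4/(D-1)\le288\zeta^2t^4$. Finally, $288+7^2\le20^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
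\begin{proof}
The map $\Pi$ does not increase $P$. Indeed, let $y\in\Omega\setminus\cB$. The geodesic from $\Pi y$ to $x^*$ stays in $\cB$, so $P$ has nonnegative outward radial derivative at $\Pi y$. Since $P$ is convex along the radial segment, $P(\Pi y)\le P(y)$.

Condition on $x^k=x$ and drop the index $k$. Then
\begin{equation}\label{eq:step}
P(x^{k+1})\le P(x)-\alpha\ip gX+\ip{v+\alpha g}X+R(v).
\end{equation}
By the symmetry of $\rho$, we have $\E g=\nabla_\rho u(x)$.

To estimate the last two terms, condition also on $\|h\|$. Write $g=q(\theta)\theta$ with $\theta=h/\|h\|$. The function $q$ is odd. It is $2DM$-Lipschitz, because the differential of $\exp_x$ has norm at most $2$ on the ball of radius $\ell$. With $\tau=\alpha M\sqrt D$, inequality (\ref{eq:sphere}) gives
\begin{equation}\label{eq:tail}
\PP(\alpha|q|>\lambda\tau)\le2e^{-c\lambda^2}.
\end{equation}

\paragraph{The cap.} We have $(\alpha|q|-\ell)_+\le\alpha^2q^2/\ell$. By Cauchy--Schwarz and (\ref{eq:tail}),
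\[
\E|\ip{v+\alpha g}X|\le\frac1\ell\,\E\big[\alpha^2q^2|\ip\theta X|\big]\le\frac{C\tau^2}\ell\,\frac B{\sqrt D}\le C\zeta\tau^2 .
\]

\paragraph{The remainder.} Put $t_j=\min\{2^j\tau,\ell\}$. Let $E_0$ be the sure event, and let $E_j=\{\alpha|q|>2^{j-1}\tau\}$ for $j\ge1$. Since $R$ is nonnegative and nondecreasing along rays,
\[
R(v)\le\sum_{j\ge0}\mathbf 1_{E_j}\big(R(t_j\theta)+R(-t_j\theta)\big).
\]
Cauchy--Schwarz, Proposition \ref{prop:taylor} and (\ref{eq:tail}) yield
\[
\E R(v)\le40\zeta\tau^2\sum_{j\ge0}4^j\,\PP(E_j)^{1/2}\le C\zeta\tau^2 .
\]

\paragraph{Summation.} Insert these bounds and Lemma \ref{lem:subgrad} into (\ref{eq:step}):
\[
\E P(x^{k+1})\le\E P(x^k)-\alpha\,\E[u(x^k)-u(x^*)]+6\alpha\sigma M\delta_\rho+C\zeta\alpha^2M^2D .
\]
Convexity and induction give $u(\bar x)\le K^{-1}\sum_{k=1}^Ku(x^k)$. Summing over $k$ and using $P(o)\le B^2/2$, we obtain
\[
\E[u(\bar x)]-u(x^*)\le\frac{B^2}{2\alpha K}+C\alpha\zeta M^2D+6\sigma M\delta_\rho .
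\]
The stated choice of $\alpha$ completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lift}}
\begin{proof}
We take $\gamma\le1/2$ small, $\beta=\gamma/4$ and $\eta=\gamma/32$. In Steps 1--5 the constants $C$ depend only on $\chi$. Write $F(z,t)=\Psi(z,t,S(z))$, where $\Psi$ is the right side of (\ref{eq:F}) with $S$ as a free variable. Put
\[
w=\frac St>0,\qquad y=\frac{z-p(S)}t,\qquad\varphi=\sqrt{1+w^2},\qquad\mu=\Big(1+\frac{\varphi^2}{N^2}\Big)^{-1/2},
\]
and $\Phi=N\arsinh(\varphi/N)$. Then $\Psi=\beta\log t+\Phi+\gamma\chi(w)\|y\|^2$. At $S=S(z)$ we have $S\ge r(z)$, and hence $\|y\|\le w$.

\paragraph{Step 1: Reduction to one piece.} At $S=S(z)$,
\[
t\,\partial_S\Psi=\frac{\mu w}\varphi+\gamma\chi'(w)\|y\|^2-2\gamma\chi(w)\ip y{p'(S)} .
\]
For $w\le2$ this is at least $w/3-C\gamma w>0$, and for $w>2$ only the first term remains. So $\Psi$ is locally increasing in $S$. Near any point, $F$ is therefore the maximum of the functions $\Psi(z,t,S_1(z))$ over the pieces $S_1$ that are active at that point.

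A continuous function of one variable is convex if, at each point, it is touched from below by a $C^2$ function with nonnegative second derivative there. It thus suffices to bound the first two derivatives of $\Psi(z,t,S_1(z))$ along unit speed geodesics, at a point where $S_1$ is active. Through Step 5 we write $S$ for this piece.

\paragraph{Step 2: Bounds on the piece.} We claim that
\begin{equation}\label{eq:piece}
\|\nabla S\|\le N/2,\qquad-8\eta I\preceq S\,\nabla^2S\preceq12I ,
\end{equation}
with Euclidean derivatives. This is clear for constant and affine pieces. If $r$ is active, then $r\ge s_*>0$, and $r$ is $C^2$ nearby by the implicit function theorem. Let $e=(z-p(r))/r$, a unit vector, and let $\perp$ denote projection onto $e^\perp$. Differentiating $r=\|z-p(r)\|$ twice in a unit direction $h$ gives
\[
(1+\ip e{p'})\,\partial_hr=\ip eh,\qquad
(1+\ip e{p'})\,\partial_h^2r=\frac{\|(h-p'\partial_hr)^\perp\|^2}r-\ip e{p''}(\partial_hr)^2 .
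\]
By (\ref{eq:curve}), we get $|\partial_hr|\le2$ and $-8\eta\le r\,\partial_h^2r\le12$.

\paragraph{Step 3: Derivatives along a geodesic.} Dots denote derivatives along a unit speed geodesic. Put $\xi=\dot z/t$ and $\nu=\dot t/t$, so that $\|\xi\|^2+\nu^2=1$. The geodesic equations are $\dot\nu=-\|\xi\|^2$ and $\ddot z=2\nu\dot z$. The first says that $\log t$ has second derivative $-\|\xi\|^2$. Together they show that, for any $C^2$ function $Y(z)$, the quotient $Y/t$ has second derivative $Y/t+t\,\nabla^2Y(\xi,\xi)$.

Set $j=\ip{\nabla S}\xi$ and $b=S\,\nabla^2S(\xi,\xi)$, so that $-8\eta\|\xi\|^2\le b\le12\|\xi\|^2$. Then
\begin{align}
\dot w&=j-\nu w,&\ddot w&=w+b/w,\label{eq:w}\\
\dot y&=\xi-jp'(S)-\nu y,&\ddot y&=y-\big(j^2Sp''(S)+b\,p'(S)\big)/w.\label{eq:y}
\end{align}
The chain rule gives $\dot\Phi=\mu w\dot w/\varphi$ and
\begin{equation}\label{eq:Phi}
\ddot\Phi=\frac\mu\varphi\Big(w^2+b-\frac{w^2\dot w^2}{N^2+\varphi^2}+\frac{\dot w^2}{\varphi^2}\Big).
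\end{equation}
By (\ref{eq:piece}), (\ref{eq:w}) and Cauchy--Schwarz,
\begin{equation}\label{eq:wdot}
\dot w^2\le(N^2+w^2)\big(\tfrac14\|\xi\|^2+\nu^2\big)=(N^2+w^2)\big(1-\tfrac34\|\xi\|^2\big).
\end{equation}

\paragraph{Step 4: Convexity.} Suppose first that $w>2$, so that the cutoff term vanishes nearby. By (\ref{eq:Phi}) and (\ref{eq:wdot}),
\[
\ddot\Phi\ge\frac\mu\varphi\big(\tfrac34w^2-8\eta\big)\|\xi\|^2\ge\frac{\mu\varphi}2\|\xi\|^2\ge\frac12\|\xi\|^2 .
\]
Hence $\ddot\Psi\ge(\frac12-\beta)\|\xi\|^2\ge0$.

Now suppose that $w\le2$, and put $Q=w^2+\dot w^2$. Here $1\le\varphi^2\le5$, $0.97\le\mu\le1$ and $w^2\varphi^2/N^2\le1/5$. So (\ref{eq:Phi}) gives
\begin{equation}\label{eq:Phi2}
\ddot\Phi\ge Q/20-8\eta\|\xi\|^2 .
\end{equation}
We have $j^2\le2Q$ by (\ref{eq:w}). From (\ref{eq:y}) and $\|y\|\le w$ we get
\[
\|\dot y-\xi\|^2\le CQ,\qquad\ip y{\ddot y}\ge-\eta\big(j^2+12\|\xi\|^2\big).
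\]
As $\eta\le1/48$, the second derivative of $\|y\|^2$ is at least $\frac12\|\xi\|^2-CQ$.

The second derivative of $\chi(w)\|y\|^2$ satisfies the same bound, with a larger $C$. For $w<1$ this holds because $\chi=1$. For $1\le w\le2$ we have $|\ddot w|\le14$, so the product rule gives the lower bound $-C(1+\dot w^2)$. This suffices, since $\|\xi\|\le1\le w$. Combining with (\ref{eq:Phi2}),
\[
\ddot\Psi\ge\big(\tfrac\gamma2-\beta-8\eta\big)\|\xi\|^2+\big(\tfrac1{20}-C\gamma\big)Q\ge0
\]
for small $\gamma$.

\paragraph{Step 5: The Lipschitz bound.} By (\ref{eq:wdot}), $|\dot\Phi|\le\mu\sqrt{N^2+w^2}\le N$. The cutoff term is supported on $w\le2$, where its derivative is at most $C\gamma N$ in absolute value. Hence $|\dot\Psi|\le\beta+N+C\gamma N\le2N$ for small $\gamma$. We now fix $\gamma$.

\paragraph{Step 6: The minimum.} We have $\Phi\ge\arsinh\varphi\ge\max\{\log w,0\}$ and $\log t=\log S(z)-\log w$. Since $\beta\le1/2$,
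\[
F(z,t)\ge\beta\log S(z)+\beta|\log w| .
\]
If $S(z^*)=s_*$, then $F(z^*,s_*)\le\beta\log s_*+\sqrt2+\gamma\le\beta\log s_*+2$. Any point with $F\le\beta\log s_*+2$ satisfies $\log(S(z)/s_*)+|\log w|\le2/\beta$. It therefore has $|\log(t/s_*)|\le2/\beta$ and $\|z\|\le S(z)+1\le C$. These points form a compact set, so $F$ attains its minimum among them. Their distance from $o$ is at most $\|z\|+|\log t|\le\log(1/s_*)+C$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:game}}
We begin with an estimate for exact conditioning.

\begin{lemma}\label{lem:slice}
Let $v$ be restricted Gaussian with mean $\mu$, and let $Y=\ip vx$ be nonconstant, with distribution function $H$. For almost every value $y$ of $Y$,
\[
\|\E[v\mid Y=y]-\mu\|^2\le8\log\frac8{\min\{H(y),1-H(y)\}} .
\]
\end{lemma}
\begin{proof}
Let $f$ be the density of $Y$. For a vector $\lambda$, put $\psi(y)=f(y)\,\E[e^{\ip\lambda{v-\mu}}\mid Y=y]$, with the conditional law defined by integration over the slice. Both $f$ and $\psi$ are log-concave, and $Z=\int\psi\ge1$.

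Let $I$ be the interval between the first and third quartiles of $\psi/Z$. By (\ref{eq:logconc}), $\psi\ge\frac14\sup\psi$ on $I$, so $|I|\le2Z/\sup\psi$. By Cauchy--Schwarz and (\ref{eq:subg}),
\[
\frac{Z^2}4\le e^{2\|\lambda\|^2}\,\PP(Y\in I)\le e^{2\|\lambda\|^2}\,\frac{2Z\sup f}{\sup\psi}.
\]
Thus $\sup\psi\le8e^{2\|\lambda\|^2}\sup f$. Write $m=\E[v\mid Y=y]-\mu$. Jensen's inequality and (\ref{eq:logconc}) give
\[
\ip\lambda m\le\log\frac{\psi(y)}{f(y)}\le2\|\lambda\|^2+\log\frac8{\min\{H(y),1-H(y)\}} .
\]
Take $\lambda=m/4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:game}]
Condition on the player's random seed. Rescale the $v_i$ to be standard Gaussian, so that the threshold becomes $a\sqrt{Jn}$.

We give the player extra information. For a query $x$, put $Y_i=\ip{v_i}x$, and call $i$ \emph{free} if $Y_i$ is nonconstant given the past. If free indices exist, we reveal the almost surely unique free index $I$ that minimizes $Y_i$, together with $Y_I$. In the vector game we also reveal $v_I$, or $v_1$ if $x=0$. These data and the past determine the original answer.

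Such an observation conditions $v_I$ on a linear equation or fixes it. It conditions every other free $v_i$ on the half-space $\{Y_i>Y_I\}$. By induction, the $v_i$ are always conditionally independent and restricted Gaussian. Let $m_t$ be the conditional mean of $\sum_iv_i$ after $t$ queries. This is a martingale with $m_0=0$. We claim that
\begin{equation}\label{eq:incr}
\E\|m_t-m_{t-1}\|^2\le C\Gamma .
\end{equation}
Condition on the past, and suppose that free indices exist. Let $\mu_i$ be the mean of $v_i$, and let $H_i$ be the distribution function of $Y_i$. For free $i$, put $\pi_i=H_i(Y_I)$ and $e_i=-\log(1-\pi_i)$. The product $\prod_i(1-H_i)$ is the continuous survival function of $Y_I$. Hence $\sum_ie_i$ is a standard exponential variable.

\paragraph{Free indices $i\ne I$.} By (\ref{eq:subg}) and Jensen's inequality, conditioning on an event of probability $\pi$ moves the mean by at most $\sqrt{2\log(1/\pi)}$. Apply this to the half-space and to its complement. The mean of $v_i$ then moves by at most
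\[
\min\Big\{\sqrt{2e_i},\ \frac{\pi_i}{1-\pi_i}\sqrt{2\log(1/\pi_i)}\Big\}\le C\Big(e_i+\frac1J\Big)\sqrt{\log J}.
\]
To check the inequality, use the first entry when $\pi_i\ge1/2$. Otherwise use the second, and distinguish $\pi_i\ge1/J$ from $\pi_i<1/J$. The sum of these displacements is at most $C(1+\sum_ie_i)\sqrt{\log J}$, and its second moment is at most $C\log J$.

\paragraph{The index $I$.} In the value game, Lemma \ref{lem:slice} bounds the squared displacement by
\[
8\max_{i\text{ free}}\log\frac8{\min\{U_i,1-U_i\}},\qquad U_i=H_i(Y_i).
\]
Each $U_i$ is uniform on $(0,1)$, so the expectation is at most $C\log J$.

In the vector game, the squared displacement is at most $\max_i\|v_i-\mu_i\|^2$. This also covers the query $x=0$. Integrating (\ref{eq:subg}) over $\lambda\sim\mathcal N(0,I_n/2)$ gives $\E e^{\|v_i-\mu_i\|^2/4}\le2^{n/2}$. The expected maximum is therefore at most $4\log(J2^{n/2})\le Cn$. This proves (\ref{eq:incr}).

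By Doob's inequality, $\max_{t\le T}\|m_t\|\ge\frac a2\sqrt{Jn}$ has probability at most $CT\Gamma/(a^2Jn)$. If the $t$-th query has $\|x\|\le1$, then conditional independence and (\ref{eq:subg}) show that $\ip{\sum_iv_i-m_{t-1}}x\ge\frac a2\sqrt{Jn}$ has conditional probability at most $e^{-a^2n/8}$. A union bound finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
By scaling, assume $\kappa=M=1$. Then $B$ is large and $\zeta=1+B$. We count the output as one more query. Suppose that $K$ is smaller than the claimed bound; in particular $K\le\zeta D^2$.

Let $\beta,\eta$ be as in Proposition \ref{prop:lift}, and let $a>0$ be a small absolute constant, fixed in Step 1. Set
\[
N=\frac\beta{9\epsilon},\qquad L=\frac N4,\qquad J=\lfloor a^2L^2\rfloor,\qquad s_b=4^{-b}.
\]
For small $\epsilon$, the numbers $L$ and $J$ are large, $J$ is of order $\epsilon^{-2}$, and $J\le n$. Let $m$ be the largest even integer with $m\log4+C\le B$, where $C$ is the constant in Proposition \ref{prop:lift}. Then $B/2\le m\le B$.

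\paragraph{Step 1: The random objective.} For $0\le b<m$, \emph{stage} $b$ consists of vectors $v_{b,1},\ldots,v_{b,J}$. All these vectors are independent with law $\mathcal N(0,I_n/n)$. Define $z_0=0$ and
\begin{align*}
z_{b+1}&=z_b+\frac{4s_b}L\sum_iv_{b,i},\\
G_b(z)&=s_b-L\min_i\ip{v_{b,i}}{z-z_b},\\
p(s)&=\sum_{b<m}\chi(4s/s_b)\,(z_{b+1}-z_b).
\end{align*}
Take $G=\max_bG_b$ and $s_*=s_m$ in (\ref{eq:F}), and put $u=F/(2N)$. Note that $p(s_b/2)=z_b$ and $p(s_m)=z_m$. Moreover, the restriction of $p$ to $[s_b/2,\infty)$ depends only on the stages before $b$.

If $v\sim\mathcal N(0,I_n/n)$ is independent of $y$, then
\begin{equation}\label{eq:generic}
L|\ip vy|\le\|y\|/4\quad\text{with probability at least }1-2e^{-n/(32L^2)}.
\end{equation}
The vector $y_{b,i}=z_m-z_b-(4s_b/L)v_{b,i}$ is independent of $v_{b,i}$. Let $\mathcal E$ be the event that, for all $b$ and $i$,
\[
\tfrac12\le\|v_{b,i}\|^2\le4,\qquad\Big\|\sum_jv_{b,j}\Big\|\le2\sqrt J,\qquad L|\ip{v_{b,i}}{y_{b,i}}|\le\|y_{b,i}\|/4 .
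\]
Gaussian norm concentration, (\ref{eq:generic}) and the assumption on $D$ give $\PP(\mathcal E)\ge0.95$.

On $\mathcal E$ we have $\|z_{b+1}-z_b\|\le8as_b$. The summands of $p$ vary on the disjoint intervals $[s_b/4,s_b/2]$, so we can fix $a\le1/11$ small enough for (\ref{eq:curve}) to hold. The affine pieces have gradients of norm at most $2L=N/2$. Also $\|y_{b,i}\|\le2s_b$, so
\[
G_b(z_m)\le s_b-2s_b+s_b/2<0 .
\]
As $r(z_m)\le s_m$, we get $S(z_m)=s_*$. By Proposition \ref{prop:lift}, on $\mathcal E$ the function $u$ is convex and $1$-Lipschitz, with a global minimizer in $\cB$. Furthermore,
\begin{equation}\label{eq:gap}
S(z)\ge s_{m/2}\quad\Longrightarrow\quad u(z,t)-\min u\ge\frac{\beta m\log2-2}{2N}\ge\frac{\beta B}{8N}>\epsilon B .
\end{equation}

For part (b), order the pieces of $S$ as $s_*$, then $r$, then lexicographically in $(b,i)$. The oracle returns the gradient of the function obtained by replacing $S$ with its first active piece. This function touches $u$ from below locally (Step 1 of the proof of Proposition \ref{prop:lift}), so its gradient is a subgradient of $u$.

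\paragraph{Step 2: Later stages are invisible.} Say that a query $(z,t)$ \emph{passes} stage $b$ if
\[
\|z-z_b\|\le s_b/2\quad\text{and}\quad G_b(z)\le s_b/2 .
\]
Work on $\mathcal E$. Suppose that the query does not pass stage $b$, and that
\begin{equation}\label{eq:hidden}
L|\ip{v_{j,i}}{z-z_j}|\le\|z-z_j\|/4\qquad\text{for all }b<j<m\text{ and all }i .
\end{equation}
Since $p(s_b/2)=z_b$, the number $s=\max\{r(z),G_b(z)\}$ exceeds $s_b/2$. For $j>b$,
\[
\|z-z_j\|\le\|z-p(s)\|+\|p(s)-p(s_j/2)\|\le2s ,
\]
and hence $G_j(z)\le s_b/4+s/2<s$. Therefore
\begin{equation}\label{eq:trunc}
S(z)=\max\{r(z),G_0(z),\ldots,G_b(z)\}>s_b/2 ,
\end{equation}
and all other pieces are strictly inactive.

The number $\max\{r(z),s_b/2\}$ depends only on the restriction of $p$ to $[s_b/2,\infty)$. So $u(z,t)$ can be computed from the stages before $b$ and one query to stage $b$ in the value game, namely $x=2(z-z_b)/s_b$. The same query in the vector game also determines the selected subgradient.

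\paragraph{Step 3: An auxiliary run.} Start with $b=0$, and present each query of the algorithm to the current stage $b$. If it passes, increase $b$ and present it again. If it does not pass, answer it by the computation of Step 2, using (\ref{eq:trunc}). If the earlier stages make that computation undefined, which happens only outside $\mathcal E$, answer zero. Stop if $b$ reaches $m/2$.

The event that a given query is answered at stage $b$ depends only on the algorithm's seed and on stages $0,\ldots,b$. On that event, the same is true of the query itself. For $j>b$, the vector $v_{j,i}$ is independent of these data and of $z_j$. By (\ref{eq:generic}) and the assumption on $D$, condition (\ref{eq:hidden}) holds for every answered query, except with probability
\[
2(K+1)mJe^{-n/(32L^2)}\le0.05 .
\]
When it holds and $\mathcal E$ occurs, Step 2 and induction show that the auxiliary run agrees with the true run on $u$ until it stops.

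\paragraph{Step 4: Counting queries.} Given the seed and the earlier stages, the queries presented to stage $b$ form a strategy in the game of Lemma \ref{lem:game}. A passing query has $\|x\|\le1$ and $\min_i\ip{v_{b,i}}x\ge1/L$. Hence
\[
\Big\langle\sum_iv_{b,i},x\Big\rangle\ge\frac JL\ge\frac a2\sqrt J .
\]
Put $T=\lfloor c_1Jn/\Gamma\rfloor$ for a small absolute constant $c_1$. For small $\epsilon$ we have $T\ge1$. Call a stage \emph{short} if it is passed by one of the first $T$ queries presented to it. By Lemma \ref{lem:game}, each stage is short with probability at most $1/20$. By Markov's inequality, with probability at least $0.9$, at most $m/4$ of the first $m/2$ stages are short.

A stage that is passed and is not short has answered at least $T$ queries, and each query is answered only once. The number $mT/4$ is of order $\zeta D/(\epsilon^2\log(1/\epsilon))$ in case (a), and of order $\zeta/\epsilon^2$ in case (b). If the constant $c$ in the theorem is small enough, our supposition gives $K+1<mT/4$. So, with probability at least $0.9$, the auxiliary run never reaches $b=m/2$.

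Combining Steps 1, 3 and 4, the following hold with probability at least $0.8$: the event $\mathcal E$ occurs, the two runs agree, and the output is answered at a stage $b<m/2$. Its error then exceeds $\epsilon B$, by (\ref{eq:trunc}) and (\ref{eq:gap}). By Fubini's theorem, there is a fixed admissible $u$ on which the algorithm fails with probability greater than $1/2$. This contradiction proves both parts.
\end{proof}

\end{document}
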